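\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\PB}{P^{B}}
\newcommand{\ZB}{Z^{B}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cH}{{\cal H}}
\newcommand{\Tr}{\mathop{\rm Tr}}

\begin{document}

\title{Universality of the Bogoliubov-deGennes Crossover \\
for Dilute Vicious Walkers with a Wall}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\bf Abstract
\end{center}
\noindent
We study $N$ random walkers conditioned to stay ordered and on one side
of a wall for $T$ steps, with free end points. The steps may have any
distribution with mean zero, variance one and an exponential moment, and
neighbors may repel each other through a bounded potential of finite
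range. The initial positions are arbitrary distinct points of
$(0,\kappa\sqrt{NT}]$, where $\kappa<1$. For $N\to\infty$ with
$N\le T/(\log T)^A$, where $A$ is an absolute constant, we prove that the
rescaled paths near the wall and near the final time converge to Nagao's
Pfaffian process. This process describes the crossover from class $C$ to
class $CI$ of Bogoliubov-deGennes random matrices. The range of $N$ is
optimal up to the logarithmic factor.

\newpage
\section{Introduction}

Fisher proposed vicious walkers as a description of the domain walls in a
two-dimensional medium \cite{Fisher}. In the presence of a wall the model
is tied to the superconducting symmetry classes of random matrices
\cite{AZ}. Nagao \cite{Nagao} took the diffusion scaling limit of $N$
simple walks with free end points and identified it with a parametric
Bogoliubov-deGennes matrix model (see also \cite{KTNK}). Letting
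$N\to\infty$ afterwards, he found that the statistics near the wall change
from class $C$ to class $CI$ shortly before the final time, and he gave
the correlations during this change as quaternion determinants. Katori and
Tanemura \cite{KT07} proved the convergence to the corresponding infinite
Pfaffian process.

Nagao closed his paper by observing that the connection with matrices was
known only in the diffusion scaling limit. That limit sends the number of
steps to infinity before the number of walkers. The number of domain
walls, however, grows with the size of the sample, and their steps need
not be $\pm1$. We show that the crossover persists for general steps, and
for a number of walkers that is smaller than the number of steps only by a
power of its logarithm.

Let $\xi$ be a real random variable such that
\begin{equation}\label{step}
E\xi=0,\qquad E\xi^2=1,\qquad Ee^{\lambda|\xi|}<\infty
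\ \mbox{ for some }\lambda>0 .
\end{equation}
Let $S_1,\dots,S_N$ be independent walks with steps distributed as $\xi$,
started from $0<x_1<\dots<x_N$ and interpolated linearly. Put
$S_0\equiv0$. We write $Q$ for the probability measure obtained by
imposing
\begin{equation}
0<S_1(t)<\dots<S_N(t),\qquad 0\le t\le T,
\end{equation}
and attaching the weight
\begin{equation}\label{weight}
\exp\Big\{-\sum_{t=1}^T\sum_{j=1}^NU\big(S_j(t)-S_{j-1}(t)\big)\Big\}.
\end{equation}
Here $U\ge0$ is bounded and measurable and has bounded support. The choice
$U=0$, $\xi=\pm1$ gives Fisher's model with a wall. Throughout we put
\begin{equation}
a=\sqrt{T/N},\qquad \Lambda=\log T .
\end{equation}

Let $B_1<\dots<B_N$ be the Brownian model of \cite{Nagao}, in which all
particles start from the origin. The {\em crossover process} is the limit
in law
\begin{equation}\label{Xi}
\Xi_j(s)=\lim_{N\to\infty}X^N_j(s),\qquad
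X^N_j(s)=\frac1{\ell_0}B_j(T-\ell_0^2s),\qquad \ell_0=\frac{\pi a}2 ,
\end{equation}
where $j\ge1$ and $s\ge0$ (see \S2.3). Its correlation functions are the
quaternion determinants of \cite[\S4]{Nagao}, or the Pfaffians of
\cite[Theorem 2.1]{KT07}. Nagao's variables for a particle at position $u$
and time $s$ are $X=\pi^2u^2/4$ and $\upsilon=\pi^2s/2$. Class $CI$ is
found at $s=0$ and class $C$ as $s\to\infty$.

\begin{theorem}
There is an absolute constant $A$ with the following property. Fix $\xi$
and $U$ as above and $0<\kappa<1$. Let $(N,T,x)$ vary so that
\begin{equation}
N\to\infty,\qquad N\le T/(\log T)^A,\qquad x_N\le\kappa\sqrt{NT}.
\end{equation}
Then there are numbers $\ell=\ell(N,T,x)$, independent of $\xi$ and $U$,
such that
\begin{equation}\label{ell}
\frac{\pi a}2\le\ell\le\frac{\pi a}2\Big(1-\frac{x_N^2}{NT}\Big)^{-1/2}
\end{equation}
and, under $Q$,
\begin{equation}\label{main}
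\ell^{-1}S_j(T-\ell^2s)\longrightarrow\Xi_j(s).
\end{equation}
The convergence is in law, jointly for any finite set of $j$, for the
topology of uniform convergence on bounded intervals of $s\ge0$.
\end{theorem}

If $x_N=o(\sqrt{NT})$, as for a closely packed start, we may take
$\ell=\pi a/2$. In particular the walker nearest to the wall then
satisfies
\begin{equation}\label{rayleigh}
Q\big(S_1(T)>u\sqrt{T/N}\big)\longrightarrow e^{-u^2/2},\qquad u\ge0 .
\end{equation}
This limit is impossible for lattice steps when $N/T$ is bounded away from
zero, since $S_1(T)/a$ then lies on a lattice whose mesh does not tend to
zero. Hence only the logarithmic factor in the range of $N$ can be
improved.

For fixed $N$, ordered walks with general steps were treated in
\cite{EK,DW}. The wall was added in \cite{KS}, and the invariance principle
for a finite time of conditioning was proved in \cite{DuW}. For growing
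$N$ and no wall, Baik and Suidan \cite{BS} obtained random matrix limits
when $T$ is superexponentially large in $N$. Denisov, FitzGerald and
Wachtel \cite{DFW} obtained the Airy line ensemble for $N\le T^\alpha$,
$\alpha<3/50$, for a class of continuous-time walks that includes
log-concave steps. For two-valued steps, which correspond to lozenge
tilings, bulk universality is known at positive density \cite{Agg}. That
proof uses monotone couplings and exact formulas, and neither is available
under (\ref{step}). We know of no published result at the wall for general
steps and growing $N$.

The difficulty is that the walkers survive with a probability that is
exponentially small in $N^2$. For large $N$ this is far smaller than the
probability that a strong coupling with Brownian motions fails. We
therefore allow the coupling to fail, and we remove its errors by averaging
the Brownian event over translations in time. Such an average costs almost
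nothing because Wiener measure is log-concave. The resulting comparison is
precise only on the exponential scale. Given the walker above them,
however, it locates the lowest $n$ walkers well enough that we can repeat
the argument with about $n/\Lambda^3$ walkers. In the end so few walkers
remain that a direct coupling works. Descents through scales were used for
tilings in \cite{Agg} and for Coulomb gases in \cite{Leble}. The idea of
waiting for a time with large gaps before coupling is taken from
\cite{DW}.

In \S2 we derive the required properties of Brownian walkers from the
matrix model. In \S3 we estimate the cost of separating walkers that are
close together. The comparison between walks and Brownian motions is
proved in \S4, and the descent to the wall is carried out in \S5.

The letters $c,C$ denote positive constants depending only on $\xi$, $U$
and $\kappa$. Inequalities are asserted for all sufficiently large values
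of the parameters. We take $A$ so large that each of the finitely many
positive powers of $a$ below dominates each of the powers of $\Lambda$.
Until \S5.4 we assume $U=0$.

\section{Brownian Walkers and the Matrix Model}

\subsection{Basic Properties}

Consider $m$ continuous paths $\omega=(\omega_1,\dots,\omega_m)$ on an
interval $[0,R]$. Let $P_x$ and $\PB_x$ be the laws of independent walks
and of independent Brownian motions started from $x$. For a continuous
{\em ceiling} $f$, or for $f=\infty$, put
\begin{equation}
K(f)=\{0\le\omega_1\le\dots\le\omega_m\le f\},\qquad
\ZB(x,f)=\PB_x(K(f)).
\end{equation}
Let $Z(x,f)$ be the corresponding probability for the walks, with strict
inequalities. The two conditioned laws are called the Brownian system and
the walk system $(x,f)$. The {\em gaps} are the numbers
$x_1,x_2-x_1,\dots,f(0)-x_m$. The mean of $\omega_j(t)$ in a Brownian
system is denoted by $\mu_j(t)$. We use four known facts.

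\medskip\noindent
{\bf (B1)} {\em Log-concavity} \cite{Borell}. Suppose that a Borel set
${\cal S}$ contains a convex combination $\sum\theta_i{\cal S}_i$ of Borel
sets. Then
$\PB_{\sum\theta_ix^i}({\cal S})\ge\prod\PB_{x^i}({\cal S}_i)^{\theta_i}$.

\medskip\noindent
{\bf (B2)} {\em Concentration}. Let a linear functional have variance $v$
under $\PB_x$. In a Brownian system it deviates from its mean by $u$ with
probability at most $2e^{-u^2/2v}$. This is the Brascamp-Lieb variance
inequality \cite{BL}, applied to all exponential tilts. By chaining, the
average of $k$ walkers deviates from its mean by $u$ at some time with
probability at most $Ce^{-cku^2/R}$. Since the walkers are ordered, we
also have
\begin{equation}\label{conc}
{\rm Prob}\big(\omega_j(t)\ge\mu_{j+k}(t)+u\big),\quad
{\rm Prob}\big(\omega_j(t)\le\mu_{j-k}(t)-u\big)\ \le\ 2e^{-ku^2/2R}.
\end{equation}

\noindent
{\bf (B3)} {\em Monotonicity}. A Brownian system increases stochastically
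when the initial points, the wall or the ceiling are raised. If the end
points are fixed, it is also increasing in them \cite{CH}. In both cases
this follows from Holley's inequality \cite{Preston} for the Gaussian
density on a time grid, by refining the grid. In particular, deleting the
highest walkers raises the others, and deleting the lowest lowers them.

\medskip\noindent
{\bf (B4)} {\em Class $C$ matrices} \cite{Grabiner,KT04}. Let $J$ be the
standard symplectic matrix. Consider the $2N\times2N$ hermitian matrices
with $\cH=J\cH^{\rm T}J$, with squared norm $\frac12\Tr\cH^2$. The positive
eigenvalues of Brownian motion in this space form the Doob transform, by
$\Delta(y)=\prod_j y_j\prod_{j<k}(y_k^2-y_j^2)$, of Brownian motion killed
on leaving $\{0<y_1<\dots<y_N\}$. Nonintersecting bridges above a wall are
therefore the eigenvalues of a mixture of matrix Brownian bridges.

\medskip
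The limit $x\to0$ of the Brownian system $(x,\infty)$ is the model of
\cite{Nagao,KTNK}, which we call the {\em star}. Properties (B2) and (B3)
pass to this limit. The end points of the star have density proportional
to
\begin{equation}\label{CI}
\Delta(y)e^{-|y|^2/2T}.
\end{equation}
They are thus the singular values of an $N\times(N+1)$ real Gaussian
matrix. Translating all the variables $y_j^2$ gives
${\rm Prob}(y_1>ua)=e^{-u^2/2}$, so that (\ref{rayleigh}) follows from
(\ref{main}).

\subsection{Mean Positions}

We say that $(N',T',x')$ is {\em $\delta$-close} to $(N,T,x)$ if $N'/N$ and
$T'/T$ lie in $[1-\delta,1]$ and, with $k=\lceil\delta N\rceil$,
\begin{equation}
x'_j\le x_{j+k}+\delta Na,\qquad x_j\le x'_{j+k}+\delta Na
\end{equation}
whenever these coordinates exist.

\begin{lemma}\label{Lmean}
There is an absolute constant $\gamma\in(0,1/10)$ with the following
property. Consider $N$ Brownian walkers on $[0,T]$ without a ceiling, with
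$x_N\le\kappa Na$ or $x=0$. There is a number $\ell$ satisfying
{\rm(\ref{ell})} such that, for $j/N+s/T\le c$,
\begin{equation}\label{mean}
|\mu_j(T-s)-\ell j|\le\ell j\,\varpi(j/N+s/T)+CN^{1-\gamma}a .
\end{equation}
The function $\varpi$ depends only on $\kappa$ and tends to zero at the
origin. For the star we may take $\varpi(u)=Cu$. For $\delta$-close data,
the means satisfy
\begin{equation}\label{mean2}
\mu'_j(T'-s)=\ell j(1+o(1))+O\big((\delta+N^{-\gamma})Na\big),
\end{equation}
uniformly as $j/N+s/T+\delta\to0$.
\end{lemma}

\begin{proof}
We first replace the free end by a bridge. Let $\psi(y)$ be the probability
density of the end points. It is log-concave by (B1). Integrating
$\psi((y+y')/2)^2\ge\psi(y)\psi(y')$ over $y$ gives
$\psi\le2^N\int\psi^2$. Now take the nonintersecting bridges from $x$ to
$x$ on $[0,2T]$. Their law on $[0,T]$ has density
$\psi(\omega(T))/\int\psi^2\le2^N$ with respect to our system.

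Let $k=\lceil N^{0.9}\rceil$. Consider the event that every average of $k$
consecutive walkers stays within $N^{0.9}a$ of the corresponding average
of the $\mu_j$ throughout $[0,T]$. By (B2) it fails in our system with
probability at most $CN\exp(-cN^{1.7})$. It therefore has probability
larger than $1/2$ for the bridges. By (B4) we can fix two class $C$
matrices $\cH_0,\cH_1$ with spectrum $\{\pm x_j\}$ such that it has
probability at least $1/2$ for the matrix bridge between them. At time $t$
this bridge, divided by $Na$, is distributed as
\begin{equation}
{\cal M}_t+\sqrt{v/2N}\,G,\qquad
{\cal M}_t=\frac{(2T-t)\cH_0+t\cH_1}{2TNa},\qquad v=\frac{t(2T-t)}{T^2},
\end{equation}
where $G$ is a standard Gaussian matrix of class $C$. We take
$T/2\le t\le T$.

Let $\nu_t$ be the spectral measure of ${\cal M}_t$, with Stieltjes
transform $g_0(z)=\int d\nu_t(u)/(u-z)$. Let $p_t$ be the density of its
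free convolution with the semicircle law of variance $v$, and let $g$ be
the Stieltjes transform of $p_t$. By \cite{Biane}, $p_t$ is bounded and
$1/3$-H\"older with absolute constants. Moreover $g(z)=g_0(w)$, where $w$
is the unique solution of $w-vg_0(w)=z$ in the upper half plane.

For any matrix $\Gamma$ we have
$E[G\Gamma G]=(\Tr\Gamma)I-J\Gamma^{\rm T}J$. Let $g_N(z)$ be the expected
normalized trace of the resolvent, and let $\eta={\rm Im}\,z\le1$. The
Poincar\'e inequality bounds the variance of this trace by
$CN^{-2}\eta^{-4}$. Gaussian integration by parts, as in \cite{PS}, then
gives
\begin{equation}
g_N(z)=g_0(z+vg_N(z))+O(N^{-1}\eta^{-4}).
\end{equation}
Thus $w=z+vg_N(z)$ solves the above equation at a point
$z+O(N^{-1}\eta^{-4})$. It follows that $|g_N(z)-g(z)|\le CN^{-1}\eta^{-6}$
for $\eta\ge N^{-1/10}$. By the smoothing inequality of \cite{Bai}, the two
distribution functions differ by at most a constant times a fixed negative
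power of $N$. Each eigenvalue is a Lipschitz function of $G$ and so has
Gaussian concentration on the scale $N^{-1/2}$. On an interval around zero
where $p_t\ge c$, the eigenvalues are hence within $CN^{-\gamma}$ of the
quantiles of $p_t$, with probability tending to one. Intersecting with the
event above, and using that $\mu_j$ increases with $j$, we obtain the same
statement for $\mu_j(t)/Na$.

The measure $\nu_T$ is symmetric and is supported in $|u|\le x_N/Na<1$.
Hence $y=\pi p_T(0)$ is the positive solution of
$\int d\nu_T(u)/(u^2+y^2)=1$, and $1-x_N^2/NT\le y^2\le1$. We put
$\ell=a/(2p_T(0))$, which satisfies (\ref{ell}). We have
$\|{\cal M}_t-{\cal M}_T\|\le(T-t)/T$. Free convolution is weakly
continuous, and the densities are equicontinuous. By compactness,
$p_t(u)-p_T(0)\to0$ as $|u|+(T-t)/T\to0$, uniformly in the data. This
proves (\ref{mean}). For the star, $p_t$ is a semicircle density.

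For (\ref{mean2}), a Brownian rescaling by a factor $1+O(\delta)$ makes
$T'=T$. Let $k=\lceil\delta N\rceil$. Delete the walkers with $j>N-k$ from
the primed system. Delete the $k$ lowest walkers from the other system,
and translate it upward by $C\delta Na$. Then (B3) gives
$\mu'_j\le\mu_{j+k}+C\delta Na$. In the same way
$\mu_j\le\mu'_{j+k}+C\delta Na$.
\end{proof}

\subsection{The Crossover Process}

Condition the star on its positions at a time $t'>t$. By (B3) its first
$j$ walkers lie below $j$ nonintersecting excursions over the chord from
$(0,0)$ to $(t',\omega_j(t'))$. By (B4) and the usual bound for the norm
of a Gaussian matrix,
\begin{equation}\label{chord}
\mu_j(t)\le(t/t')\mu_j(t')+C\sqrt{jt(t'-t)/t'} .
\end{equation}
With $t'=T$ and (\ref{CI}) this gives $\mu_N(t)\le C\sqrt{Nt}$. Raising
the wall to $x_m$, we conclude that every Brownian system satisfies
\begin{equation}\label{top}
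\mu_m(t)\le x_m+C\sqrt{mt}.
\end{equation}
Applying (\ref{top}) to the first $j$ walkers of the star after time $t$,
and using (\ref{chord}), we find
$|\mu_j(t')-\mu_j(t)|\le C\sqrt{j(t'-t)}$. The variables $X^N_j(0)$ are
tight by the hard edge limit for real Wishart matrices \cite{RR}. Together
with (B2), these facts show that each $X^N_j$ is tight in $C[0,\infty)$.
By \cite[Theorem 2.1]{KT07}, the configurations at finitely many times
$s>0$ converge jointly in law as $N\to\infty$ through even values. Hence
the limit (\ref{Xi}) exists in the sense of the Theorem along even $N$,
which is all that we need.

The next lemma says that any almost flat ceiling produces the same limit.
Put $\gamma'=\gamma/5$.

\begin{lemma}\label{Lstrip}
Consider a Brownian system with arbitrary initial points, and assume
\[
\ell_-(m+1)\le f\le\ell_+(m+1),\qquad \ell_+\le2\ell_-,\qquad
(\log m)^{3/2}\le\frac R{m\ell_+^2}\le m^{\gamma'} .
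\]
Then, for $t\ge R/2$,
\begin{equation}
\ell_-j-C\ell_+m^{1-\gamma'}\le\mu_j(t)\le\ell_+j+C\ell_+m^{1-\gamma'}.
\end{equation}
If $m\to\infty$ and $\ell_\pm/\ell\to1$, then
$\ell^{-1}\omega_j(R-\ell^2s)\to\Xi_j(s)$ as in the Theorem.
\end{lemma}

\begin{proof}
Under a constant ceiling $w$, the killed transition density is
\[
(2/w)^m\sum_{0<p_1<\dots<p_m}e^{-\pi^2t|p|^2/2w^2}\phi_p(x)\phi_p(y),
\qquad \phi_p(x)=\det[\sin(\pi p_ix_j/w)],
\]
where the $p_i$ are integers. Write $p_i=i+\lambda_i$, and let $\phi$
correspond to $\lambda=0$. The ratio $\phi_p/\phi$ is the character of a
representation of ${\rm Sp}(2m)$ contained in the $|\lambda|$-th tensor
power of the defining representation. So
$|\phi_p/\phi|\le(2m)^{|\lambda|}$. Since $\lambda_i$ is nondecreasing,
$\sum(p_i^2-i^2)\ge(m+1)|\lambda|$. There are at most $2^q$ sequences with
$|\lambda|=q$. For $w=\ell_\pm(m+1)$ and $t=R/2$, the density therefore
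equals its leading term times $1+O(1/m)$, uniformly in $x$ and $y$. By the
Markov property, a change of the initial points changes the law on
$[R/2,R]$ by $O(1/m)$ in total variation.

Let $X=X^{N'}$, where $N'$ is an even integer nearest to $m^{1+\gamma/2}$.
By Lemma \ref{Lmean} and (B2), with probability $1-O(1/m)$,
\begin{equation}\label{rigid}
|X_j(s)-j|\le m^{1-\gamma'}\qquad(j\le m+1,\ s\le m^{1+\gamma/4}).
\end{equation}
Put $\beta_\pm=\ell_\pm(1\pm2m^{-\gamma'})$ and
$X^\pm_j(s)=\beta_\pm X_j(s/\beta_\pm^2)$. On the event (\ref{rigid}) we
have $X^+_{m+1}\ge\ell_+(m+1)$ and $X^-_{m+1}\le\ell_-(m+1)$ for $s\le R$.

By (B3), our system lies below a system with the constant ceiling
$\ell_+(m+1)$. Condition $X^+$ on its $(m+1)$-th path and on its positions
at $s=R$. When that path stays above $\ell_+(m+1)$, the first $m$ paths
lie above a system with this constant ceiling and sufficiently low initial
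points. The first paragraph lets us identify the two systems with constant
ceiling on $[R/2,R]$. The same argument works from below. We obtain a
coupling with copies of $X^\pm$ in which, with probability $1-O(1/m)$,
\[
X^-_j(s)\le\omega_j(R-s)\le X^+_j(s)\qquad(j\le m,\ s\le R/2).
\]
The bounds on the means follow from (\ref{rigid}) and $0\le\omega_j\le f$.
If $\ell_\pm/\ell\to1$, both outer processes converge to $\Xi$ after
rescaling. Any joint limit consists of two ordered processes with the same
law, which must coincide. This proves the last assertion.
\end{proof}

\section{Separation of the Walkers}

We use three standard estimates for a single walk. The first is
Bernstein's inequality
\begin{equation}\label{bern}
P\Big(\max_{t\le R}|S(t)-S(0)|>u\Big)\le2e^{-c\min(u^2/R,\,u)} .
\end{equation}
The second is the Koml\'os-Major-Tusn\'ady coupling \cite{KMT}, for which
\begin{equation}\label{kmt}
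E\exp\Big(c\max_{t\le R}|S(t)-B(t)|\Big)\le(2R)^C .
\end{equation}
The third concerns a tube of radius $\rho\ge C$ around a curve $z$ with
$|\dot z|\le v\le c$. If $R\ge\rho^2$ and $|S(0)-z(0)|\le\rho/2$, then
\begin{equation}\label{tube}
P\big(|S-z|\le\rho\mbox{ on }[0,R],\ |S(R)-z(R)|\le\rho/2\big)
\ge e^{-CR(\rho^{-2}+v^2)} .
\end{equation}
To see this, absorb the initial offset into $z$ linearly, and apply
Donsker's theorem on successive intervals of length comparable to
$\min(\rho^2,v^{-2})$. For a Brownian motion started at $z(0)$, the
Cameron-Martin formula shows that the tube has probability at least
\begin{equation}\label{tubeB}
\exp\Big(-CR\rho^{-2}-\frac12\int_0^R\dot z^2dt\Big).
\end{equation}

These estimates do not apply to gaps smaller than a step. For those we use
the fact that $m$ independent, identically distributed variables are
nondecreasing with probability at least $1/m!$.

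\begin{lemma}\label{Lsep}
Let $k\ge1$, $r\ge C$ and $0\le v\le c$, with $m,k,r\le T$ and with
$t_*=kr^2$ an integer. Let $0<x_1<\dots<x_m<w$. Suppose that all $m+1$
gaps of $y$ in $(0,w-vt_*)$ are at least $r$, and that
$|y_j-x_j|\le kr$. With probability at least $e^{-C\Lambda mk}$, the walks
from $x$ stay strictly ordered in $(0,w-vt)$ for $t\le t_*$ and end within
$r/100$ of $y$.
\end{lemma}

\begin{proof}
Fix $c_0>0$ such that each of the intervals $\pm[c_0,1/c_0]$ has
probability at least $c_0$, and put $C_1=2/c_0+1$. Some gap of $x$ is at
least $r$. For a bounded number of steps, let the walkers below this gap
take steps in $[c_0,1/c_0]$, and those above it take steps in the opposite
interval. Within each group we require the steps to be nondecreasing in
$j$. This has probability at least $e^{-C\Lambda m}$, preserves the order,
and makes both outer gaps larger than $C_1$. We restart the clock and
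adjust $x$, $w$ and $t_*$ accordingly. Now $|y_j-x_j|\le2kr$.

The walkers will follow $y(\alpha)=(1-\alpha)x+\alpha y$, where
$\alpha=\alpha(t)\ge t/t_*$. Each gap of $y(\alpha(t))$ in $(0,w-vt)$ is
then at least $\alpha r$ plus $1-\alpha$ times the corresponding gap of
$x$. Let $r_0\ge200C_1$ be a large constant. Choose a power $\alpha_0$ of
$1/2$ with $r_0\le\alpha_0r<2r_0$.

First let $\alpha$ increase linearly to $\alpha_0$ in the time
$t_1=\lceil4kr_0/c_0\rceil$. The velocities
$v_j=\alpha_0(y_j-x_j)/t_1$ satisfy $|v_j|\le c_0$. Choose intervals
$I_\pm\subset\pm[c_0,1/c_0]$ of length at most $1/t_1$ and probability at
least $c/t_1$, and choose points $u_\pm\in I_\pm$. We require all steps to
lie in $I_+\cup I_-$, and exactly
\[
q_j(t)=\Big\lfloor t\,\frac{v_j-u_-}{u_+-u_-}\Big\rfloor
\]
of the first $t$ steps of walker $j$ to lie in $I_+$, for each
$t\le t_1$. For each $i$ we also require the $i$-th positive steps of the
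walkers to be nondecreasing in $j$, and likewise the $i$-th negative
steps. All this has probability at least
\[
(c/t_1)^{mt_1}(m!)^{-2t_1}\ge e^{-C\Lambda mk}.
\]
Each walker stays within $C_1$ of $y_j(\alpha(t))$, so the outer
constraints hold. If $v_{j+1}\ge v_j$, then $q_{j+1}(t)\ge q_j(t)$.
Matching steps of the same sign and rank shows that
$S_{j+1}(t)-x_{j+1}\ge S_j(t)-x_j$, so this pair stays ordered. If
$v_{j+1}<v_j$, then $x_{j+1}-x_j>y_{j+1}-y_j\ge r>2C_1$, and the pair
stays ordered as well.

Next we double $\alpha$ repeatedly until it equals one. The passage from
$\alpha$ to $2\alpha$ is linear, takes the time
$\lceil k\alpha^2r^2\rceil$, and uses tubes of radius $\alpha r/100$. The
speeds are at most $2/(\alpha r)$, so by (\ref{tube}) each passage has
probability at least $e^{-Cmk}$. There are at most $C\Lambda$ passages.
For large $r$ they take less than $t_*/2$ in total, and
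$\alpha(t)\ge t/t_*$ holds throughout. Finally the walkers wait in tubes
of radius $r/100$ around $y$.
\end{proof}

\begin{lemma}\label{Lcrude}
{\rm(a)} Suppose that $cma\le f\le Cma$, $f(t)\ge f(0)-t/a$ and
$R\le C\Lambda^2ma^2$, with $m\le N$. Then
$Z(x,f)\ge e^{-C\Lambda^2m^2}$ whenever all gaps are positive.

{\rm(b)} Let $k\le N$ and $T^{-1/2}\le v\le c$. From any ordered positive
initial points, $k$ walks stay ordered and above the line $vt$ up to time
$T$ with probability at least $\exp(-C\Lambda k^2-CkTv^2)$.
\end{lemma}

\begin{proof}
For (a), apply Lemma \ref{Lsep} with $v=1/a$, $r=c'a$, $y_j=jr$ and $k$ of
order $m/c'$, where $c'$ is a small constant. Afterwards use fixed tubes
of radius $r/4$. For (b), put $r=\lfloor1/(3v)\rfloor$, $t_*=3kr^2$ and
$y_j=x_j+jr+vt_*$. Apply the mirror image of Lemma \ref{Lsep}, with the
fixed boundary far away. Afterwards use tubes of radius $r/4$ moving with
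speed $v$.
\end{proof}

\section{Comparison with Brownian Walkers}

In this section $a^{0.04}\le n\le N$. There are $m\in[n/2,2n]$ walkers, and
the duration $R$ is an integer between $na^2/2$ and
$\min(T,4\Lambda^2na^2)$. We use the parameters
\begin{equation}\label{par}
\begin{gathered}
\eps=\Lambda^{-50},\quad d=\eps a,\quad V=\Lambda/d,\quad
D=a^{0.99},\quad\theta=a^{-0.008},\\
W=na,\quad H=a^{0.025}W,\quad\sigma=5nD,\\
h=\lceil na^{1.97}\rceil,\quad\tau=\lceil\eps n\theta^2d^2\rceil,\quad
M=\Lambda^4\sqrt{n\tau}.
\end{gathered}
\end{equation}
Here $W$ is the width of the system and $\sigma$ is the error allowed in
positions. The time $h$ is used for averaging and the time $\tau$ for
separating. Note that
\begin{equation}\label{order}
D^2\le h\ll\tau,\qquad V\tau\ll\sigma\ll\theta\eps nd,\qquad
M\le2\Lambda^{-21}\theta nd .
\end{equation}
Functions on $[0,R]$ are extended by constants, and we write
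\begin{equation}
\bar g(t)=\frac1h\sum_{u=1}^hg(t-u).
\end{equation}
Given $x$, the symbol $x'$ ranges over the ordered vectors with
$x_j\le x'_j\le x_j+\sigma$.

\subsection{Averaging over Time Translations}

\begin{lemma}\label{Lavg}
Let ${\cal S},{\cal S}'$ be Borel sets of paths started from $x$. Suppose
that ${\cal S}'$ contains every such path of the form
\[
\frac1h\sum_{u=1}^h\omega^u(t-u)+e(t),\qquad\omega^u\in{\cal S},\quad
|e_j(t)|\le D .
\]
Then $\PB_x({\cal S}')\ge\exp(-Cn^2a^{-0.01})\PB_x({\cal S})$.
\end{lemma}

\begin{proof}
Let ${\cal S}_u$ be the event that $|B_j-x_j|\le D$ on $[0,u]$ for all $j$,
and that $x+B(u+\cdot)-B(u)\in{\cal S}$. By (\ref{tubeB}) its probability
is at least $e^{-Cmh/D^2}\PB_x({\cal S})$. On this event
$B(t)=\omega(t-u)+B(\min(t,u))-x$ with $\omega\in{\cal S}$. Hence the
restriction of $h^{-1}\sum_u{\cal S}_u$ to $[0,R]$ lies in ${\cal S}'$, and
(B1) applies.
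\end{proof}

\subsection{The Upper Bound}

For functions $g_j,f_j$ with values in $[0,H]$, let $K(g,f)$ be the set of
weakly ordered paths with $g_j\le\omega_j\le f_j$. No regularity of these
functions is needed.

\begin{proposition}\label{Pup}
For every ordered $x$,
\[
P_x(K(g,f))\le e^{n^2a^{-0.005}}\sup_{x'}\PB_{x'}\big(K(\bar g,\bar f+\sigma)\big)
+e^{-cn^2a^{0.1}} .
\]
\end{proposition}

\begin{proof}
We may assume $g_j(0)\le x_j\le f_j(0)$. Divide time into cells of length
$b=\lfloor a^{2.02}\rfloor$. Couple the increments of $S_j$ and $B_j$ by
(\ref{kmt}), independently for each walker and each cell. The number $L$
of these pairs is at most $C\Lambda^2n^2a^{-0.02}$. Let $e_{ji}$ be the
maximal coupling error for walker $j$ in cell $i$, rounded up and
increased by $2$. Put $e_j=\sum_ie_{ji}$. By (\ref{kmt}),
\begin{equation}\label{errors}
\sum_je_j\le n^2a^{0.1}
\end{equation}
outside an event of probability at most $e^{-cn^2a^{0.1}}$.

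At the ends of the cells let $\psi_j$ be an integer nearest to $S_j-B_j$,
and interpolate linearly. Then $\psi_j(0)=0$, the total variation of
$\psi_j$ is at most $e_j$, and $|S_j-B_j-\psi_j|\le2e_{ji}$ in cell $i$.
Under (\ref{errors}) there are at most $e^{C\Lambda L}$ possible values of
$((e_{ji}),\psi)$. Fix one of them. If it occurs together with
$S\in K(g,f)$, then $B$ belongs to the following closed set ${\cal S}$:
at each time in cell $i$, the vector $B+\psi$ can be made to satisfy the
inequalities of $K(g,f)$ by moving its $j$-th coordinate by at most
$2e_{ji}$.

Apply Lemma \ref{Lavg} to ${\cal S}$. For an averaged path $B$, the vector
$B+\bar\psi$ can be made to satisfy the inequalities of $K(\bar g,\bar f)$
by moving its $j$-th coordinate by at most
\[
\rho_j=D+2be_j/h .
\]
These bounds no longer depend on time, and
$\sum\rho_j\le2nD+2na^{0.15}\le\sigma/2$. Put
$p_j=\rho_j+2\sum_{i<j}\rho_i$ and $x'=x+p$. Then $B+p+\bar\psi$ belongs
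to $K(\bar g,\bar f+\sigma)$. Therefore
\[
\PB_x({\cal S})\le e^{Cn^2a^{-0.01}}\,
\PB_{x'}\big(B+\bar\psi\in K(\bar g,\bar f+\sigma)\big).
\]

It remains to remove $\bar\psi$. Its derivative is
$[\psi(\lfloor t\rfloor)-\psi(\lfloor t\rfloor-h)]/h$. The $j$-th
component is bounded by $e_j/h$ and has total variation at most $2e_j/h$.
Paths in $K(\bar g,\bar f+\sigma)$ lie in $[0,2H]$. Integrating by parts,
we see that on this set the Cameron-Martin density is at most
\[
\exp\Big(\sum_j\int\bar\psi_j'\,dB_j\Big)
\le\exp\Big(6H\sum_je_j/h\Big)\le\exp(n^2a^{-0.8}).
\]
Summing over the possible values of $((e_{ji}),\psi)$ completes the proof.
\end{proof}

We shall apply the proposition to the events
\begin{equation}
\cA^+(j,t,y)=\{\omega_j\ge y\mbox{ on }[t-h,t]\},\quad
\cA^-(j,t,y)=\{\omega_j\le y\mbox{ on }[t-h,t]\}.
\end{equation}
Let $f\le H$ be a ceiling, and let $f^*$ be either $\bar f+\sigma$ or
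$\infty$. Put $k=\lceil\Lambda^{-5}n\rceil$. Suppose that $0\le y\le H$ and
that the means of all the Brownian systems $(x',f^*)$ satisfy
\begin{equation}\label{far}
\pm\big(y-\mu_{j\pm k}(t)\big)\ge\Lambda^{-4}W/2 .
\end{equation}
After averaging, the condition $\cA^\pm$ implies
$\pm(\omega_j(t)-y)\ge0$. Hence Proposition \ref{Pup} and (\ref{conc})
give
\begin{equation}\label{dev}
P_x\big(K(f)\cap\cA^\pm(j,t,y)\big)\le
e^{-c\Lambda^{-15}n^2}\sup_{x'}\ZB(x',f^*)+e^{-cn^2a^{0.1}} .
\end{equation}

\subsection{The Lower Bound}

We call $(x,f)$ {\em admissible} if all gaps are positive, at most $\eps n$
of them are smaller than $d$, and
\begin{gather}
\max\big(f(0)/2,\ f(0)-Vt\big)\le f(t)\le H,\label{A2}\\
f(s)-f(t)\le\min(M,\ 2Vt+\sigma)\qquad(0\le s\le t\le s+3\tau).\label{A3}
\end{gather}
In particular $f(0)\ge nd/3$.

\begin{proposition}\label{Plow}
If $(x,f)$ is admissible, then
\[
Z(x,f)\ge e^{-\Lambda^{-19}n^2}\sup_{x'}\ZB(x',\bar f+3\sigma)
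\ge e^{-n^2a^{0.05}} .
\]
\end{proposition}

\begin{proof}
Fix $x'$ with $Z'=\ZB(x',\bar f+3\sigma)>0$. We construct a Brownian event
of comparable probability whose paths are slow and well separated. The
walks will imitate these paths after a delay $\tau$. Put
\[
b=\lfloor a^{1.93}\rfloor,\qquad q(t)=\min(M,2Vt),\qquad
F(t)=\min_{[t+\tau,\,t+2\tau]}f .
\]

{\em Slow paths.} Consider the Brownian system $(x',\bar f+3\sigma)$. Since
$D^2/b\ge a^{0.05}$, (B2) shows that, with probability at least $1/2$, all
increments of all $\omega_j-\mu_j$ between integer times at distance at
most $b$ are bounded by $D$. Apply Lemma \ref{Lavg} to this part of
$K(\bar f+3\sigma)$. The increments of $\bar\mu_j$ over $b$ steps are at
most $2Hb/h\le D$. By (\ref{A3}), the twice averaged ceiling is at most
$F+q+4V\tau+\sigma$. We obtain an event of $\PB_{x'}$-probability at least
$e^{-Cn^2a^{-0.01}}Z'$ on which, with $\omega_0=0$,
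\begin{equation}\label{slow}
\omega_j-\omega_{j-1}\ge-2D,\qquad\omega_m\le F+q+5\sigma,\qquad
|\omega_j(ib+b)-\omega_j(ib)|\le4D .
\end{equation}

{\em Separated paths.} Let $\tilde x_j$ be $x_j$ plus $d$ times the number
of gaps below $x_j$ that are smaller than $d$. Define
\[
z_j(t)=\tilde x_j\max\Big(\frac14,\ 1-\frac{2\eps nd+Vt+q(t)/\theta}{f(0)}\Big).
\]
Then $z_j-z_{j-1}\ge d/4$ and $|z_j(0)-x_j|\le2\eps nd$. Moreover
\begin{equation}\label{ztop}
z_m\le F-q/\theta-\eps nd/2 .
\end{equation}
When the maximum equals $1/4$, this follows from $F\ge f(0)/2$ and
$M/\theta\ll f(0)$. Otherwise it follows from $F(t)\ge f(0)-Vt-2V\tau$.
Let $e^{-I}$ be the probability that Brownian motions from $z(0)$ stay
within $D/\theta$ of $z$. By (\ref{tubeB}) and (\ref{order}),
\[
\theta I\le Cn\big(\theta^3R/D^2+\theta V^2R+VM/\theta\big)
\le C\Lambda^{-20}n^2 .
\]
Take the convex combination of the event (\ref{slow}), with weight
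$1-\theta$, and of these tubes, with weight $\theta$. Its paths start from
$y=(1-\theta)x'+\theta z(0)$. Put $r=\theta d/5$. By (\ref{ztop}) and
(\ref{order}) they satisfy
\begin{equation}\label{good}
\omega_j-\omega_{j-1}\ge r,\qquad\omega_m\le F-r,\qquad
|\omega_j(ib+b)-\omega_j(ib)|\le7D .
\end{equation}
By (B1), the event (\ref{good}) has $\PB_y$-probability at least
$e^{-C\Lambda^{-20}n^2}Z'$.

{\em The delay.} Put $k=\tau/r^2$, so that $25\eps n\le k\le26\eps n$. We
have
\[
|y_j-x_j|\le\sigma+2\theta\eps nd\le kr,\qquad
y_m\le f(0)+\sigma-\theta\eps nd\le f(0)-V\tau-r .
\]
By Lemma \ref{Lsep} and (\ref{A2}), the walks survive until time $\tau$
and arrive within $r/100$ of $y$ with probability at least
$e^{-C\Lambda\eps n^2}$.

{\em Imitation.} Divide the line into bins of length $\sqrt a$. Let $u,u'$
lie in one bin, and let ${\cal I}$ be a bin at distance at most $8D$ from
it. For a single walk we claim that
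\begin{equation}\label{clt}
P_u\Big(S(b)\in{\cal I},\ \max_{t\le b}|S(t)-u|\le20D\Big)
\ge(1-a^{-0.2})\PB_{u'}(B(b)\in{\cal I}).
\end{equation}
The Brownian probability is at least $a^{-1}e^{-41D^2/b}$, and
$D^2/b\sim a^{0.05}$. Compared with it, two probabilities are negligible:
the probability $e^{-ca^{1/4}}$ that the error in (\ref{kmt}) exceeds
$a^{1/4}$, and the probability, at most $4e^{-180D^2/b}$, that $B$ moves
by $19D$. Shortening ${\cal I}$ by $a^{1/4}$ at both ends, and moving $u'$
to $u$, changes the Brownian probability by a factor
$1+O(a^{-1/4}+D\sqrt a/b)$. This proves (\ref{clt}).

Consider the sequences of bins that paths satisfying (\ref{good}) visit at
the times $ib\le R$. Require $y+S(\tau+\cdot)-S(\tau)$ to follow one of
these sequences, and to move by at most $20D$ from each time $ib$ until
the next. We multiply (\ref{clt}) over walkers and times and sum over the
sequences. The probability is at least that of (\ref{good}) times
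\[
(1-a^{-0.2})^{mR/b}\ge e^{-n^2a^{-0.1}} .
\]
For $ib\le t\le ib+b$, the position $S_j(\tau+t)$ is then within
$r/100+21D<r/4$ of $\omega_j(ib)$, for a path $\omega$ satisfying
(\ref{good}). Also $f(\tau+t)\ge F(ib)$, because $b\le\tau$. The walks
therefore survive until time $R$. This proves the first inequality.

For the second, take $x'_j=x_j+jD$ and tubes of radius $D/8$ around the
curves $x'_j\max(1/2,1-Vt/f(0))$. By (\ref{A2}) they lie in
$K(\bar f+3\sigma)$, and by (\ref{tubeB}) they have probability at least
$\exp(-C\Lambda^2n^2a^{0.02})$.
\end{proof}

\section{Asymptotic Behavior at the Wall}

We now prove the Theorem, with $\ell$ given by Lemma \ref{Lmean}. Condition
$Q$ on the walkers with $j>m$ and on all walkers up to a time $t_0$. The
first $m$ walkers then form a walk system on $[t_0,T]$ with ceiling
$S_{m+1}$. Put $R_n=\lceil\Lambda^2na^2\rceil$. For $n\le N/\Lambda^3$ and
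$\eta\le1/4$, let $E(n,\eta)$ be the event
\begin{equation}
|S_j(t)-\ell j|\le\eta\ell j\qquad(n\le j\le2n+1,\quad T-4R_n\le t\le T).
\end{equation}

\subsection{Rare Events}

At scale $n\le N/\Lambda^3$ we observe the first $2n$ walkers on
$[T-3R_n,T]$. At scale $n=N$ we observe all walkers on $[0,T]$, and we let
$E(N,\eta)$ be the sure event. An event for the observed walkers is called
{\em rare} if independent walks, started anywhere, realize it while staying
ordered and positive with probability at most $e^{-c\Lambda^3n^2}$.

\begin{lemma}\label{Lrare}
If ${\cal B}$ is rare at scale $n$, then
$Q({\cal B}\cap E(n,\eta))\le e^{-n^2}$.
\end{lemma}

\begin{proof}
For $n=N$, divide by the bound in Lemma \ref{Lcrude}(a) with $f=2Na$.
Otherwise let $t_1$ be the first minimum point of $S_{2n+1}(t)+t/a$ on
$[T-4R_n,T]$. If $S_{2n+1}$ obeys the bounds in $E(n,\eta)$, then
$t_1\le T-3R_n$. Condition on the walkers with $j>2n$, which determine
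$t_1$, and on the past up to $t_1$. Lemma \ref{Lcrude}(a) applies to the
remaining system.
\end{proof}

Suppose that $p$ disjoint pairs of neighbors are within distance $r\ge C$,
the wall being counted as a walker at rest. By the central limit theorem,
each pair independently violates the order after $\lceil r^2\rceil$ steps
with probability at least $c$. Take $L\ge2$ times at mutual distance at
least $\lceil r^2\rceil$. For independent walks, the Markov property gives
\begin{equation}\label{gaps}
P(\mbox{survival, with $p$ such pairs at each of the $L$ times})\le e^{-cpL}.
\end{equation}

Now let $n\ge a^{0.04}$, use the parameters (\ref{par}), and put
$k=\lceil\Lambda^{-5}n\rceil$ and $n'=\lfloor n/\Lambda^3\rfloor$. Call a
walker {\em rough} if it oscillates by more than $M$ on some observed
interval of length $3\tau$. By (\ref{bern}) this has probability at most
$e^{-c\Lambda^8n}$. Hence it is rare that $k$ or more walkers are rough.

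\begin{lemma}\label{Lwindow}
Suppose that fewer than $k$ walkers are rough, and that none of the events
\begin{equation}\label{bad}
\cA^\pm\big(j,\ t,\ (1\pm\eta)\ell j\pm\Lambda^{-4}W\big),\qquad
k<j\le3n',\quad T-4R_{n'}\le t\le T,
\end{equation}
occurs for integer $t$. Then $E(n',\eta+C/\Lambda)$ holds.
\end{lemma}

\begin{proof}
Suppose that $S_j(t)>(1+\eta)\ell j+2\Lambda^{-4}W$ with
$n'\le j\le2n'+1$. Some walker $j'\in[j,j+k]$ is not rough, and it stays
above $S_j(t)-M$ on $[t-h,t]$. Since $M+2\ell k\le\Lambda^{-4}W$, one of
the events (\ref{bad}) occurs. The lower bound is obtained in the same way
with $j'\in[j-k,j]$. Finally $\Lambda^{-4}W\le C\ell n'/\Lambda$.
\end{proof}

\subsection{Descent through the Scales}

\begin{lemma}\label{Lfirst}
If $N\ge a^{0.04}$, then $Q(E(\lfloor N/\Lambda^3\rfloor,\eta))\to1$ for
some $\eta\to0$.
\end{lemma}

\begin{proof}
Take $n=N$, $k_0=\lceil Na^{-0.03}\rceil$ and $m=N-k_0$. By (\ref{bern})
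and (\ref{gaps}), the following events are rare.
\begin{itemize}
\item $S_m$ exceeds $a^{0.02}W$ at some time. In that case the $k_0$
walkers above it do so too.
\item At least $k$ walkers move by more than $\Lambda^{-5}W$ before the
time $\Lambda^{-20}T$.
\item At each multiple of $\lceil d^2\rceil$ before $\Lambda^{-20}T$, more
than $\eps N-1$ gaps are smaller than $d$.
\end{itemize}
Outside these events there is an integer $t_0\le\Lambda^{-20}T$ with three
properties. The positions $y=(S_1(t_0),\dots,S_m(t_0))$ satisfy
$y_m\le a^{0.02}W$. They have at most $\eps N-1$ gaps smaller than $d$. For
all ordered $y'$ with $y\le y'\le y+\sigma$, the data $(m,T-t_0,y')$ are
$2\Lambda^{-5}$-close to $(N,T,x)$. Fix $t_0$, and condition on a past
with these properties.

Measuring time from $t_0$, put $f(t)=f(0)+\Lambda t/D$, where
$y_m<f(0)<\min(S_{m+1}(t_0),y_m+1)$. Then $(y,f)$ is admissible. By
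(\ref{top}) and $C\sqrt{Nt}\le\sigma/2+\Lambda t/D$, the Brownian system
$(y',\infty)$ has $\mu_m\le\bar f+2\sigma$. Since $\sigma^2/T\to\infty$,
(B2) gives $\ZB(y',\bar f+3\sigma)\ge\ZB(y',\infty)/2$.

All $N$ walkers survive if the first $m$ stay ordered between the wall and
$f$, and the other $k_0$ stay ordered above $f$. By Lemma \ref{Lcrude}(b)
the latter has probability at least $e^{-N^2a^{-0.005}}$. By Proposition
\ref{Plow}, the survival probability after $t_0$ is therefore at least
\[
\max\Big(e^{-2\Lambda^{-19}N^2}\sup_{y'}\ZB(y',\infty),\
e^{-2N^2a^{0.05}}\Big).
\]
By (\ref{mean2}), there is a deterministic $\eta\to0$ for which all events
(\ref{bad}) satisfy (\ref{far}) with $f^*=\infty$. Apply (\ref{dev}) with
the constant ceiling $H$, and divide by the last bound. Each event
(\ref{bad}), intersected with $\{S_m\le H\}$, has conditional probability
at most $e^{-c\Lambda^{-15}N^2}$. We sum over $t_0,j,t$ and use Lemmas
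\ref{Lrare} and \ref{Lwindow}.
\end{proof}

\begin{lemma}\label{Lstep}
If $a^{0.04}\le n\le N/\Lambda^3$ and $\eta\le1/5$, then
\[
Q\big(E(n,\eta)\setminus E(n',\eta+C/\Lambda)\big)\le e^{-n}.
\]
\end{lemma}

\begin{proof}
We first find an admissible system. Divide $[T-3R_n,T]$ into $L$ cells of
length $\lceil d^2\rceil$, the last one possibly shorter. Then
$L\ge n/\eps^2$. By (\ref{bern}), the sum of the oscillations of a walk
over the cells exceeds $CLd$ with probability at most $e^{-L}$. Outside a
rare event there is therefore an $m\in[n,2n)$ such that $f=S_{m+1}$ is not
rough and has this sum at most $CLd$.

Apply the Hardy-Littlewood maximal inequality to the oscillations of $f$.
For all but $CL/\Lambda$ cells, the left end point $t_i$ satisfies
\[
|f(t)-f(t_i)|\le V(d^2+t-t_i)/4\qquad(t\ge t_i).
\]
For such a cell let $t_0$ be the first minimum point of $f(t)+Vt$ on
$[t_i,T]$. Then $t_0\le t_i+d^2/3$, and
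\[
-V(t-t_0)\le f(t)-f(t_0)\le V(t-t_0)+\Lambda d\qquad(t\ge t_0).
\]
On $E(n,\eta)$, the ceiling $f(t_0+\cdot)$ thus satisfies (\ref{A2}) and
(\ref{A3}). Using every second cell, we obtain at least $L/10$ such times
$t_0\le T-R_n$, at mutual distance at least $\lceil d^2\rceil$. They depend
only on $S_{m+1}$. For independent walks we may hence condition on
$S_{m+1}$ and apply (\ref{gaps}) to the first $m$ walkers, with
$p=\lceil\eps n/3\rceil$. Since $pL\ge n^2/(3\eps)$, it is rare that for
some such $m$ more than $\eps n$ gaps are smaller than $d$ at all these
times. Consequently, on $E(n,\eta)$ and outside a rare event, the system
of the first $m$ walkers after $t_0$ is admissible for some $m\in[n,2n)$
and $t_0\in[T-3R_n,T-R_n]$.

Now fix $(m,t_0)$, and condition on the walkers with $j>m$ and on the past
up to $t_0$. Suppose that the resulting system is admissible and that
$|f-\ell(m+1)|\le\eta\ell(m+1)$. Both properties are determined by the
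conditioning. Lemma \ref{Lstrip} applies to the ceiling
$f^*=\bar f+\sigma$, with $\ell_-=(1-\eta)\ell$ and
$\ell_+=(1+\eta)\ell+\sigma/(m+1)$. It shows that all events (\ref{bad})
satisfy (\ref{far}). By (\ref{dev}) and Proposition \ref{Plow}, each of
them has conditional probability at most $e^{-c\Lambda^{-15}n^2}$. We sum
over the at most $T^4$ values of $(m,t_0,j,t)$ and use Lemmas \ref{Lrare}
and \ref{Lwindow}.
\end{proof}

\subsection{The Last Scale}

For few walkers the comparison holds with probability close to one. In
this subsection $r=a^{0.9}$.

\begin{lemma}\label{Lfew}
Let $m\le a^{0.04}$ and $ma^2/2\le R\le4\Lambda^2ma^2$, and let all gaps
be at least $r$. Assume that $f=\infty$, or else that $f(0)\le Cma$ and
\begin{equation}\label{cone}
f(t)\ge\max\big(f(0)/2,\ f(0)-r/4-a^{-0.8}t\big).
\end{equation}
Then the walk system and the Brownian system $(x,f)$ can be coupled so
that they differ by at most $a^{1/3}$ with probability $1-o(1)$, uniformly
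in the data.
\end{lemma}

\begin{proof}
For real $u$, let $K_u$ be the event that all gaps of the Brownian motions
are at least $u$ throughout $[0,R]$. By (B1), $\varphi(u)=\log\PB_x(K_u)$
is concave. Use tubes of radius $r/16$ around the curves
$x_j\max(1/2,1-a^{-0.8}t/f(0))$, which are constant if $f=\infty$. By
(\ref{tubeB}),
\[
\varphi(r/8)\ge-C\Lambda^2m^2a^{0.2}\ge-a^{0.3}.
\]
Put $\zeta=a^{1/3}$. Since $\varphi\le0$, concavity gives
\[
0\le\varphi(-3\zeta)-\varphi(3\zeta)\le C\zeta a^{0.3}/r\to0 .
\]
Couple the independent walks and Brownian motions by (\ref{kmt}). The error
exceeds $\zeta$ with probability at most $e^{-c\zeta}$, which is
$o(\PB_x(K_{3\zeta}))$. Outside this event, both $K_0$ and the survival of
the walks lie between $K_{3\zeta}$ and $K_{-3\zeta}$. The two conditioned
versions of the joint law therefore differ by $o(1)$ in total variation.
\end{proof}

\noindent
{\bf The case $N\ge a^{0.04}$.} Start with Lemma \ref{Lfirst}, and apply
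Lemma \ref{Lstep} until $n<a^{0.04}$. There are at most
$\Lambda/\log\Lambda$ steps, so $\eta$ increases by at most $C/\log\Lambda$
in total. The exceptional probabilities have a vanishing sum. We obtain
$Q(E(n,\eta))\to1$ with $\eta\to0$, $n\to\infty$ and $n<a^{0.04}$.

At this scale, an event of probability at most $e^{-ca^{0.1}}$ is rare. By
(\ref{bern}) it is rare that
$S_{n+1}(t)<S_{n+1}(s)-r/4-a^{-0.8}(t-s)$ for some observed times $s<t$.
By (\ref{gaps}), outside a rare event there is a first multiple $t_0$ of
$\lceil r^2\rceil$ in $[T-3R_n,T-R_n]$ at which the lowest $n+1$ gaps are
all at least $r$. Condition on the walkers with $j>n$ and on the past up
to this stopping time. With probability tending to one, the system of the
first $n$ walkers satisfies the assumptions of Lemma \ref{Lfew}, and those
of Lemma \ref{Lstrip} with $\ell_\pm=(1\pm\eta)\ell$. Since
$a^{1/3}=o(\ell)$, these two lemmas give (\ref{main}).

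\medskip\noindent
{\bf The case $N<a^{0.04}$.} Outside a rare event at scale $N$, no walker
moves by more than $a$ before the time $a^{1.9}$, and there is a first
multiple $t_0\le a^{1.9}$ of $\lceil r^2\rceil$ at which all gaps are at
least $r$. By Lemma \ref{Lfew} we may replace the walks after $t_0$ by a
Brownian system. Its data are $N^{-1}$-close to $(N,T,x)$. Put
$m=\lfloor N/\log^3N\rfloor$. By (\ref{mean2}) and (B2), with probability
tending to one its $(m+1)$-th walker equals $(1+o(1))\ell(m+1)$ throughout
the last $ma^2\log^2N$ units of time. Condition on this walker and on the
positions at the start of that period. Lemma \ref{Lstrip} then gives
(\ref{main}).

\subsection{Repulsive Interaction}

Finally let $U\ne0$. We include in $Z(x,f)$ the weight (\ref{weight}) for
all $m+1$ gaps. The description of the conditional laws at the start of
\S5 remains true. Every upper bound for an unnormalized probability remains
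true as well, because the weight is at most one.

For the lower bounds, choose $r_0$ in the proof of Lemma \ref{Lsep} larger
than twice the range of $U$. The paths constructed there have all gaps
beyond this range, except during the first $Ck$ steps. Their weight is at
least $e^{-Cmk}$, so Lemma \ref{Lsep} is unchanged. The later parts of the
paths used in Lemma \ref{Lcrude} and Proposition \ref{Plow} have weight
one. In Lemma \ref{Lfirst}, the gap between the walkers $m$ and $m+1$
exceeds the distance from walker $m$ to the line $f$. It therefore costs
at most a further factor $e^{-CN}$. In Lemma \ref{Lfew} the weight equals
one on $K_{3\zeta}$ when the coupling succeeds. All the arguments thus
apply, and the Theorem is proved. \qed

\section{Conclusion}

We have proved that the crossover from class $C$ to class $CI$ is a
property of dilute vicious walkers at a wall, and that it does not depend
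on the diffusion scaling limit or on exact solvability. For steps
satisfying (\ref{step}), a bounded repulsion of finite range and
$N\le T/(\log T)^A$, the microscopic details leave no trace in the limit.
Initial positions in $(0,\kappa\sqrt{NT}]$, $\kappa<1$, affect it only
through the spacing $\ell$. The convexity and monotonicity used in the
proof are those of Brownian motion, so the steps need neither a density
nor any symmetry.

We have not tried to make $A$ small. Our descent loses a small amount at
each scale and does not cover the whole range $N=o(T)$. The equivalence
obtained here is asymptotic, and it does not supply the exact matrix model
for the discrete walk that Nagao asked about.

\end{document}
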